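# Phase Transitions for Neural Networks with Gradient Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to regularize a neural network is to penalize its input gradient at the training points. We determine when such a penalty has any effect. Consider least squares over shallow ReLU networks with $r$ units and total weight $V$, based on $n$ observations in dimension $d\ge2$. There are three phases. If $V\ll n/\min(r,n)^{(d-1)/(2d)}$, the estimator converges to the solution of a total variation or Sobolev denoising problem. Above this threshold the network masks its gradient: the penalty term vanishes, and the estimator converges to the true function however large the regularization parameter is. Once $r\gtrsim n$ and $V\gtrsim n^{(d+3)/(2d)}$, it overfits for every regularization parameter. The boundaries have exact order when $r\gtrsim n$, which gives a necessary and sufficient condition for consistency. At other widths they are sharp up to logarithms. We also locate the masking threshold for deep networks of given size and Lipschitz constant, and we characterize feature selection in the first phase by a coupling condition on the design.

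## 1 Introduction

Neural networks often have more parameters than observations, so they are usually trained with regularization. One popular approach penalizes the derivatives of the fitted function at the training points. With a squared norm, this is double backpropagation or Jacobian regularization [9, 11]. Rosasco et al. (2013) [18] used derivative penalties for nonparametric feature selection, and Horel and Giesecke (2020) [12] based a significance test on averaged squared derivatives. Such a penalty sees the network at only $n$ points, and a network may be flat there and steep elsewhere. Misleading gradients are known as gradient masking in the literature on adversarial examples [3]. Experiments also show that the penalty does not always help [13].

The statistical theory of shallow networks is mostly concerned with function values. Barron (1994) [5] bounded the estimation error, and Shen et al. (2019) [20] studied sieve estimators. Siegel and Xu (2024) [23] found the metric entropy of norm-constrained networks. Yang and Zhou (2024) [26] obtained nearly minimax rates at arbitrarily large width.

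Less is known about gradient penalties. Rosasco et al. [18] proved that their empirical penalty converges uniformly on fixed balls of a reproducing kernel Hilbert space. Rademacher bounds for derivatives, as in Siegel et al. (2021) [22], are informative while the total weight is $o(\sqrt n)$. Lunk et al. (2026) [15] studied variational limits of networks regularized by an empirical nonlocal total variation and weight decay.

Our starting point is Shen and Lin (2022) [21]. They proposed the penalty $\lambda_n n^{-1}\sum_i\|\nabla f(X_i)\|_1$ for ReLU networks with $r_n$ units, each of $\ell_1$-norm at most $M_n$. They proved consistency when $r_n^3M_n^2\log r_n=o(n)$ and $\lambda_n=o(1/(r_nM_n))$. Under these conditions the penalty is uniformly negligible. Whether it prevents overfitting or selects features was therefore left open.

We answer both questions for their estimator. Let $V_n=r_nM_n$ and

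$$V_n^*=\frac{n}{\min(r_n,n)^{(d-1)/(2d)}}.$$

Our main result, Theorem 3, gives the following picture. It also covers Jacobian regularization.

| Phase | Condition | Behavior of the estimator |
|---|---|---|
| Active | $V_n\ll V_n^*$ | For fixed $\lambda$, it converges to the solution of the population penalized problem. |
| Masked | $V_n\gg V_n^*$, and $r_n\ll n$ or $V_n\ll n^{(d+3)/(2d)}$ | It is consistent for every $\lambda_n$, and the penalty term vanishes. |
| Overfitting | $r_n\gtrsim n$ and $V_n\gtrsim n^{(d+3)/(2d)}$ | It is inconsistent for every $\lambda_n$. |

Thus a network can evade the penalty long before it can fit noise. With $M_n=1$, masking starts at about $n^{2d/(3d-1)}$ units, far fewer than $n$.

Without a penalty, the exponent $(d+3)/(2d)$ is implicit in [23, 26]. The exponent $(d-1)/(2d)$ is that of half-space discrepancy [1, 16]. To our knowledge, the masking threshold and the resulting consistency criterion are new. The proof rests on a sampling inequality with a multiplicative error, and on a matching construction that hides a step function among the observations in a thin slab.

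Section 2 treats general sieves. Section 3 applies the results to shallow and deep networks. Section 4 studies feature selection, and Section 5 concludes.

## 2 Nonparametric Least Squares with a Gradient Penalty

The regression model is

$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$

The $X_i$ are i.i.d. with law $P$, which has a continuous positive density $\pi$ on $\mathcal X=[0,1]^d$. The dimension $d\ge2$ is fixed and $f_0\in L^2(P)$. The errors are i.i.d., independent of the design, and have mean zero and finite positive variance.

We write $P$ and $\mathbb P_n$ for expectations and sample averages, and $\|\cdot\|$ and $\|\cdot\|_n$ for the corresponding $L^2$ norms. Covering numbers are denoted by $N(u,\cdot,\cdot)$. Constants $C,c>0$ do not depend on $n$. Estimators and suprema are assumed measurable. All asymptotic results also hold along subsequences.

Let $\mathcal F_n$ be a symmetric class of Lipschitz functions that contains $0$. Each function comes with a fixed version of its gradient. For networks with activation $\sigma(t)=\max(t,0)$, we use the chain rule with $\sigma'(t)=\mathbb 1\{t>0\}$. Fix $p\in[1,\infty)$ and set

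$$\mathbb Q_n(f)=\mathbb P_n(Y-f)^2,\qquad J_n^{(k)}(f)=\mathbb P_n|\partial_kf|^p,\qquad J_n=\sum_{k=1}^dJ_n^{(k)}.$$

The penalty of [21] is the case $p=1$, and Jacobian regularization is the case $p=2$. Given $\lambda_n\ge0$ and $\eta_n\to0$, the estimator is any $\hat f_n\in\mathcal F_n$ with

$$\mathbb Q_n(\hat f_n)+\lambda_nJ_n(\hat f_n)\le\inf_{f\in\mathcal F_n}\{\mathbb Q_n(f)+\lambda_nJ_n(f)\}+\eta_n.$$

As in [21], it is *consistent* if $\|\hat f_n-f_0\|_n\xrightarrow{P}0$.

Let $\Psi^*$ be the convex conjugate of $t\mapsto|t|^p$. The population quantities are $Q(f)=P(Y-f)^2$ and $J=\sum_kJ^{(k)}$, where

$$J^{(k)}(f)=\sup_{\phi\in C_c^1((0,1)^d)}\Big\{-\int f\,\partial_k\phi\,dx-P\Psi^*(\phi/\pi)\Big\}.\tag{1}$$

This is the usual weighted total variation if $p=1$ and the weighted Sobolev energy if $p>1$. It is convex and lower semicontinuous, and it equals $P|\partial_kf|^p$ for Lipschitz $f$.

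Every $f\in L^2(P)$ with $J(f)<\infty$ is an $L^2$ limit of smooth functions along which $J$ converges, by dilation and mollification. The same holds with shallow ReLU networks. Indeed, polynomials are dense in $C^1(\mathcal X)$, and each is a finite sum of ridge polynomials, which can be interpolated piecewise linearly.

For $\lambda>0$, let $f_\lambda$ be the unique minimizer of $\|f-f_0\|^2+\lambda J(f)$ over $L^2(P)$. For $p=1$ this is a weighted form of total variation denoising [19]. Note that $f_\lambda\ne f_0$ unless $f_0$ is constant.

**Definition 1.** A class $\mathcal G$ *$s$-shatters* $x_1,\dots,x_k$ if there are levels $z_i$ with the following property. For every $E\subset\{1,\dots,k\}$, some $g\in\mathcal G$ has $g(x_i)\ge z_i+s$ on $E$ and $g(x_i)\le z_i$ off $E$. The largest such $k$ is $\operatorname{fat}_s(\mathcal G)$. Put

$$\Delta_n(\mathcal G)=\int_0^\infty\Phi\big(\operatorname{fat}_s(\mathcal G)/n\big)\,ds,\qquad \Phi(u)=(u\wedge1)\log^2\frac{e^2}{u\wedge1},\quad\Phi(0)=0.$$

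The function $\Phi$ is nondecreasing. The first lemma is the halving argument of Alon et al. (2021) [2].

**Lemma 1 (Level Sets).** *Fix $2n$ points, a level $t$ and a margin $s>0$. There is a family $\mathcal A$ of subsets of these points, with $\log|\mathcal A|\le Cn\Phi(\operatorname{fat}_s(\mathcal G)/n)$, such that every $g\in\mathcal G$ satisfies $\{g>t+s\}\subset A\subset\{g>t\}$ for some $A\in\mathcal A$.*

*Proof.* Let $v=\operatorname{fat}_s(\mathcal G)$. If $v>n$, take all subsets. Otherwise, say that $g$ labels a point $1$ if $g>t+s$ there, and $0$ if $g\le t$.

For $\mathcal K\subset\mathcal G$, let $w(\mathcal K)$ count the subsets on which $\mathcal K$ realizes every labeling. The empty set counts when $\mathcal K\neq\emptyset$. Let $\mathcal K_{i,b}$ consist of the members that give point $i$ the label $b$. A set counted for either $\mathcal K_{i,0}$ or $\mathcal K_{i,1}$ omits $i$. If it is counted for both, then its union with $\{i\}$ is also counted for $\mathcal K$. Hence $w(\mathcal K_{i,0})+w(\mathcal K_{i,1})\le w(\mathcal K)$.

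Given $g$, scan the points in order, starting from $\mathcal K=\mathcal G$. At point $i$, output the label $b$ that maximizes $w(\mathcal K_{i,b})$, with a fixed rule for ties. If $g$ has the opposite label, correct the output and replace $\mathcal K$ by $\mathcal K_{i,1-b}$. The points with output $1$ form a suitable set $A$.

Each correction at least halves $w$. So there are at most $k=v\log_2(2en/v)$ corrections, and none if $v=0$. Their positions determine $A$. Therefore $\log|\mathcal A|\le\log\sum_{j\le k}\binom{2n}{j}\le Cn\Phi(v/n)$. ∎

The next result integrates a relative deviation bound over all levels. Related bounds appear in Cortes et al. (2021) [8].

**Theorem 1 (Sampling Inequality).** *Let $\mathcal G$ be symmetric with $0\in\mathcal G$, and let $q\in(1,2]$. There is a random variable $Z\ge0$ with $EZ\le C(q-1)^{-2}\Delta_n(\mathcal G)$ such that*

$$P\Psi(g/q)\le q\,\mathbb P_n\Psi(g)+BZ$$

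*for all $g\in\mathcal G$, all $B>0$, and all even, convex, $B$-Lipschitz functions $\Psi$ with $\Psi(0)=0$.*

*Proof.* Put $\delta=q-1$. For $t>0$, let $Z_t=\sup_g\{P(g>qt)-q\mathbb P_n(g>t)\}\ge0$. Draw an independent copy $X_1',\dots,X_n'$ of the design, and apply Lemma 1 to the $2n$ points with $s=\delta t$. Then exchange each pair $X_i,X_i'$ independently with probability $1/2$. By Jensen's inequality and exchangeability,

$$nEZ_t\le E\max_{A\in\mathcal A}\sum_i\xi_i(A),\qquad\xi_i(A)=\mathbb 1_A(X_i')-q\mathbb 1_A(X_i).$$

Given the points, the $\xi_i(A)$ are independent. Each is either a nonpositive constant or uniform on $\{1,-q\}$. In the second case, with $\theta=\delta/3$,

$$Ee^{\theta\xi_i(A)}=e^{-\theta\delta/2}\cosh\big(\theta(1+\delta/2)\big)\le e^{-\theta\delta/2+9\theta^2/8}\le1.$$

So the conditional mean of the maximum is at most $\theta^{-1}\log|\mathcal A|$, and $EZ_t\le C\delta^{-1}\Phi(\operatorname{fat}_{\delta t}(\mathcal G)/n)$. Take $Z=2\int_0^\infty Z_t\,dt$. The claim follows from the symmetry of $\mathcal G$ and the identity

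$$P\Psi(g/q)-q\mathbb P_n\Psi(g)=\int_0^\infty\Psi'(t)\{P(|g|>qt)-q\mathbb P_n(|g|>t)\}\,dt.\qquad∎$$

Write $\Delta_n=\sum_k\Delta_n(\partial_k\mathcal F_n)$. We use three conditions on the sieve.

- **(D)** Every shallow ReLU network belongs to $\mathcal F_n$ for large $n$.
- **(U)** $\operatorname{fat}_s(\mathcal F_n)=o(n)$ for every $s>0$.
- **(M)** There are random $g_n\in\mathcal F_n$ with $J_n(g_n)=0$ and $\|g_n-f_0\|_n\xrightarrow{P}0$.

**Theorem 2.** *Assume (D) and (U).*

*(a) If $\lambda_n\to0$ or (M) holds, then $\hat f_n$ is consistent and $\lambda_nJ_n(\hat f_n)\xrightarrow{P}0$.*

*(b) If $\Delta_n\to0$ and $\lambda_n\to\lambda\in(0,\infty)$, then $\|\hat f_n-f_\lambda\|_n\xrightarrow{P}0$ and $J_n^{(k)}(\hat f_n)\xrightarrow{P}J^{(k)}(f_\lambda)$ for every $k$.*

*(c) If $\Delta_n=O(1)$ and $\liminf\lambda_n>0$, then $\hat f_n$ is inconsistent for some smooth $f_0$.*

*Proof.* Let $T_b$ denote truncation to $[-b,b]$, which does not increase $\operatorname{fat}_s$. Mendelson and Vershynin (2003) [17] proved that a class bounded by $1$ satisfies $N(u,\cdot,L^2(\nu))\le(2/u)^{C\operatorname{fat}_{cu}}$ for every probability measure $\nu$ and $u\in(0,1)$. By (U) and symmetrization,

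$$\sup_{f\in\mathcal F_n}\big|(\mathbb P_n-P)F(X,Y,T_bf(X))\big|\xrightarrow{P}0\tag{2}$$

whenever $F$ is bounded and uniformly Lipschitz in its last argument on $[-b,b]$. Theorem 1 with $q=2$ and $\Psi(t)=|t|$ also gives

$$P\|\nabla f\|_1\le4d+4J_n(f)+Z_n\quad\text{for all }f\in\mathcal F_n,\qquad EZ_n\le C\Delta_n.\tag{3}$$

We treat (a) and (b) together. In case (a), put $\lambda=0$ and read $\lambda J$ as zero. Comparing $\hat f_n$ with fixed shallow networks, or with $g_n$ under (M), gives

$$\mathbb Q_n(\hat f_n)+\lambda_nJ_n(\hat f_n)\le Q(f_\lambda)+\lambda J(f_\lambda)+o_P(1).\tag{4}$$

This is the only use of the minimizing property in (a) and (b). We need only countably many convergence statements, with $b$ an integer and $q$ rational. Passing to subsequences, we may assume that they hold almost surely and argue for a fixed outcome. We first show that

$$\hat f_n\to f_\lambda\text{ in }P\text{-measure},\qquad\limsup\mathbb Q_n(\hat f_n)\le Q(f_\lambda).\tag{5}$$

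Since truncation is a contraction, (2) yields

$$P(T_bY-T_b\hat f_n)^2\le\mathbb Q_n(\hat f_n)+o(1).\tag{6}$$

In case (a), it follows that $Q(T_b\hat f_n)^{1/2}\le Q(f_0)^{1/2}+\|Y-T_bY\|+o(1)$. Because $Q(f)=Q(f_0)+\|f-f_0\|^2$, we get $\lim_b\limsup_n\|T_b\hat f_n-f_0\|=0$. This proves (5).

In case (b), (3) and (4) show that $T_b\hat f_n$ is bounded in $W^{1,1}$ for each $b$. By Rellich's theorem, every subsequence has a further subsequence along which $\hat f_n$ converges almost everywhere to an extended real function $g$. By (6) and Fatou's lemma, $Q(g)\le\liminf\mathbb Q_n(\hat f_n)$. In particular, $g\in L^2(P)$.

Fix $\phi$ as in (1) and $B\ge\sup|\phi/\pi|$. Let $\Psi_B(t)=\sup_{|z|\le B}\{zt-\Psi^*(z)\}$, so that $\Psi_B(t)\le|t|^p$. Theorem 1 gives

$$qJ_n^{(k)}(\hat f_n)+o(1)\ge P\Psi_B(\partial_kT_b\hat f_n/q)\ge-\frac1q\int T_b\hat f_n\,\partial_k\phi\,dx-P\Psi^*(\phi/\pi).$$

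Let $n\to\infty$, then $b\to\infty$ and $q\downarrow1$, and take the supremum over $\phi$. We obtain $\liminf J_n^{(k)}(\hat f_n)\ge J^{(k)}(g)$. Now (4) forces $g=f_\lambda$, and it forces $\mathbb Q_n(\hat f_n)$ and each $J_n^{(k)}(\hat f_n)$ to converge to their lower bounds. This proves (5) and the last claim of (b).

Next we pass from (5) to the empirical norm. Put $h_n=\hat f_n-f_\lambda$ and $e=Y-f_\lambda$. By (4), $\|\hat f_n\|_n$ and $\|h_n\|_n$ are bounded. Moreover,

$$\mathbb P_n(|h_n|\wedge1)\le\mathbb P_n(|T_b\hat f_n-f_\lambda|\wedge1)+\|\hat f_n\|_n^2/b^2.$$

By (2) and (5), the left side tends to zero. The Cauchy–Schwarz inequality then gives $\mathbb P_n|h_n|\to0$. Since $|\mathbb P_n(eh_n)|\le b\,\mathbb P_n|h_n|+\|e-T_be\|_n\|h_n\|_n$ for every $b$, we have $\mathbb P_n(eh_n)\to0$. Therefore

$$\|h_n\|_n^2=\mathbb Q_n(\hat f_n)-\mathbb P_ne^2+2\mathbb P_n(eh_n)\le o(1).$$

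In case (a), this implies $\mathbb Q_n(\hat f_n)\to Q(f_0)$, and (4) gives $\lambda_nJ_n(\hat f_n)\to0$.

For (c), suppose $|f_0|\le1$. Comparison with $0$ and (3) give $\limsup E\int\|\nabla\hat f_n\|_1dx\le C$, where $C$ does not depend on $f_0$. If $\hat f_n$ is consistent, then (2) shows that $T_1\hat f_n\to f_0$ in $L^1$, in probability. Lower semicontinuity and Fatou's lemma give $\int\|\nabla f_0\|_1dx\le C$. This fails for $f_0(x)=\sin(jx^{(1)})$ with $j$ large. ∎

## 3 Neural Networks

We now determine when networks satisfy the conditions of Theorem 2. We use the following bound of Bartlett et al. (2019) [7, Theorem 7]. Consider networks with a fixed wiring, $W$ parameters, bounded depth, and piecewise polynomial activations with bounded degree and number of pieces. Their pseudo-dimension is at most $CW\log(eW)$, so

$$\operatorname{fat}_s\le CW\log(eW)\quad\text{for all }s>0.\tag{7}$$

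### 3.1 Shallow ReLU networks

For $f(x)=\sum_j\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j})$, define the total weight

$$\operatorname{wt}(f)=\sum_j|\alpha_j|\,(\|\gamma_j\|_1+|\gamma_{0,j}|).$$

Let $\mathcal N(r,V)$ be the networks with at most $r$ units and total weight at most $V$. The sieve of [21] is

$$\mathcal F_n=\Big\{\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ \alpha_j=\pm1,\ \|\gamma_j\|_1+|\gamma_{0,j}|\le M_n\Big\}.\tag{8}$$

Put $V_n=r_nM_n$, and assume that $r_n\to\infty$ and $V_n\to\infty$. Splitting heavy units into equal copies shows that

$$\mathcal N(r_n/2,V_n/2)\subset\mathcal F_n\subset\mathcal N(r_n,V_n).\tag{9}$$

In particular, (D) holds. The phases are governed by two numbers:

$$\kappa_n=\frac{V_n\,(r_n\wedge n)^{(d-1)/(2d)}}{n},\qquad\omega_n=\min\Big\{\frac{r_n}n,\ \frac{V_n}{n^{(d+3)/(2d)}}\Big\}.$$

Set $\ell_n=1$ if $\liminf r_n/n>0$, and $\ell_n=\log^3n$ otherwise.

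**Lemma 2 (Complexity).** *For any sieve contained in $\mathcal N(r_n,V_n)$, we have $\Delta_n\le C\kappa_n\ell_n$. Condition (U) holds if $\omega_n\ell_n\to0$ or if $\kappa_n\ell_n=O(1)$. Here $r_n=\infty$ is allowed.*

*Proof.* Put $\beta=2d/(d+1)>1$. Let $\mathcal H$ be the absolutely convex hull of the constant $1$ and the indicators of open half-spaces. For a fixed sign and coordinate $k$, the sets $\{\pm x^{(k)}>\text{an affine function of the other coordinates}\}$ form a class of VC dimension $d$. By Haussler's bound [10], half-spaces therefore have $L^2(\nu)$ covering numbers at most $Cu^{-2d}$ for $u\le1$. A bounded class with covering numbers $O(u^{-a})$ has a convex hull with entropy $O(u^{-2a/(a+2)})$ [25, Theorem 2.6.9]. Thus, uniformly over probability measures $\nu$,

$$\log N(u,\mathcal H,L^2(\nu))\le Cu^{-\beta}.\tag{10}$$

Write $\mathcal N=\mathcal N(r,V)$, and note that $\partial_k\mathcal N\subset V\mathcal H$. Suppose that $\partial_k\mathcal N$ $s$-shatters $m$ points. The Varshamov–Gilbert bound gives $e^{m/8}$ labelings at mutual Hamming distance at least $m/4$. The corresponding functions are $s/2$-separated in $L^2$ of the uniform measure on the points. By (10) and (7),

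$$\operatorname{fat}_s(\partial_k\mathcal N)\le C\min\{r\log(er),\,(V/s)^\beta\}.\tag{11}$$

Now suppose that $\mathcal N$ $s$-shatters $m\ge2$ points. Divide $\mathcal X$ into at most $m/2$ cubes of side at most $Cm^{-1/d}$. Pairing points within cubes gives $m'\ge m/4$ disjoint pairs $(x_i,x_i')$. Use labelings in which the two points of each pair receive opposite labels. As before, we find $e^{m'/8}$ networks such that the difference $h$ of any two satisfies

$$s^2\le\frac1{m'}\sum_i|h(x_i)-h(x_i')|^2\le Cm^{-2/d}\int|\nabla h|^2d\nu.$$

Here $\nu$ is the average of the uniform measures on the segments $[x_i,x_i']$. The second inequality holds because each unit obeys the fundamental theorem of calculus along every segment. By (10), $m\le C(V/(sm^{1/d}))^\beta$. Solving for $m$ and using (7),

$$\operatorname{fat}_s(\mathcal N)\le1+C\min\{r\log(er),\,(V/s)^{2d/(d+3)}\}.\tag{12}$$

Let $v=\min\{n,r_n\log(er_n)\}$. Insert (11) into $\Delta_n$ and substitute $s=V_nv^{-1/\beta}z$. Since $\int_1^\infty z^{-\beta}\log^2(ez)\,dz<\infty$,

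$$\Delta_n\le CV_nv^{-1/\beta}\Phi(v/n)=C\,\frac{V_nv^{(d-1)/(2d)}}n\log^2\frac{e^2n}v\le C\kappa_n\ell_n.$$

If $\omega_n\ell_n\to0$, then (12) gives (U). If $\kappa_n\ell_n=O(1)$, then for each $n$ either $r_n\le n/\log^2n$ or $V_n\le Cn^{(d+1)/(2d)}\log n$. Again (12) gives (U). ∎

The converse needs networks that are exactly flat at all $n$ observations but may have far fewer than $n$ units. We build them from hyperplanes that stay inside one slab. The use of integral representations and Carathéodory's theorem is standard; see Bach (2017) [4].

Write points of $\mathbb R^d$ as $x=(t,y)$, with $t\in\mathbb R$ and $y\in\mathbb R^{d-1}$. Let $x_i=(t_i,y_i)$, $i\le n$, be distinct points with $|y_i|\le1$, and fix $\rho\in(0,1]$. Let $\rho_i$ be the largest of $\rho,\rho/2,\rho/4,\dots$ that does not exceed the distance from $x_i$ to the other points. Put

$$u_i=(\rho/\rho_i)^{1/4},\quad I=\{i:|t_i|\le2\},\quad I_j=\{i\in I:\rho_i=2^{-j}\rho\},\quad I^*=\{i:|t_i|\le5\}.$$

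**Lemma 3 (Prescribing Gradients).** *Let $z_i\in[-1,1]$ and $v_i\in[-1,1]^d$ vanish whenever $|t_i|>1$. There is a shallow network $h$ with at most $C(|I^*|+1)$ units, none of which has its kink at any $x_i$, such that:*

1. *$\nabla h(x_i)=v_i$ for all $i$, and $h(x_i)=\rho z_i$ for $i\in I_0$;*
2. *$|h(x_i)|\le C\rho u_i$ for $i\in I^*$, and $h(x_i)=0$ for $i\notin I^*$;*
3. *$\operatorname{wt}(h)\le C\rho^{-1/2}\sum_{j\ge0}2^{3j/4}|I_j|^{1/2}+C\rho^d\sum_{i\in I^*}u_i$.*

*The constant depends only on $d$.*

*Proof.* **Step 1: bumps.** Let $D=2d+1$. Let $\psi$ be the $D$th derivative of a smooth compactly supported function. Let $\chi$ be smooth and supported in the unit ball of $\mathbb R^{d-1}$. Define

$$\phi(t,y)=\int\psi(t-a^Ty)\,\chi(a)\,da.\tag{13}$$

This vanishes when $|t|>C+|y|$. Integrating by parts $D$ times in $a$, in the direction $y/|y|$, gives $|\phi|\le C|y|^{-D}$. Hence $|\phi(x)|\le C(1+|x|)^{-D}$. The partial derivatives of $\phi$ also have the form (13), so they obey the same bound.

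We have $\phi(0)=\psi(0)\int\chi$ and $\nabla\phi(0)=\psi'(0)\int(1,-a)\chi(a)\,da$. The numbers $\psi(0)$, $\psi'(0)$ and these moments of $\chi$ can be prescribed freely. So we can choose $\psi_k,\chi_k$ for $k=0,\dots,d$, with $\psi_k$ supported in $[-1,1]$, such that the vectors $(\phi_k(0),\nabla\phi_k(0))$ form the standard basis of $\mathbb R^{d+1}$.

**Step 2: interpolation.** For a large constant $K\ge1$, consider

$$H(x)=\sum_{i\in I}\sum_{k=0}^dc_{ik}\,\frac{\rho_i}K\,\phi_k\Big(\frac{K(x-x_i)}{\rho_i}\Big),$$

where $c_{i0}=0$ for $i\notin I_0$. We impose $\nabla H(x_l)=v_l$ for $l\in I$, and $(K/\rho)H(x_l)=Kz_l$ for $l\in I_0$. This is a square linear system whose diagonal blocks are identity matrices. Let $d_{il}=|x_i-x_l|$. An index $i\ne l$ contributes at most $CK^{-D}|c_i|(\rho_i/d_{il})^D$ to $((K/\rho)H(x_l),\nabla H(x_l))$.

Introduce the weights

$$w_i=u_i\big(1+(|t_i|-1)_+/\rho\big)^{-d}.$$

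Since $1+d_{il}/\rho\le2d_{il}/\rho_i$, we have $w_i/w_l\le(\rho_l/\rho_i)^{1/4}(2d_{il}/\rho_i)^d$. The open balls $B(x_i,\rho_i/2)$ are disjoint, and $d_{il}\ge\max(\rho_i,\rho_l)$. Therefore, for every $l\le n$,

$$\sum_{i\ne l}\frac{w_i}{w_l}\Big(\frac{\rho_i}{d_{il}}\Big)^D\le2^d\sum_{i\ne l}\frac{\rho_l^{1/4}\rho_i^d}{d_{il}^{\,d+1/4}}\le C\rho_l^{1/4}\int_{|x|\ge\rho_l/2}\frac{dx}{|x|^{d+1/4}}\le C.\tag{14}$$

Fix $K$ so large that the off-diagonal part has operator norm at most $1/2$ for the norm $\max_i|c_i|/w_i$. The right side of the system has bounded norm, since $w_i\ge1$ when $|t_i|\le1$. The Neumann series gives a solution with $|c_i|\le Cw_i$. Using (14) again,

$$|H(x_l)|/\rho+|\nabla H(x_l)|\le Cw_l\quad\text{for all }l\le n.\tag{15}$$

**Step 3: total weight.** Fix $j$ and $k$, and let $\delta=2^{-j}\rho/K$. The terms of $H$ with this $k$ and with $i\in I_j$ sum to $\int\chi_k(a)F_a(t-a^Ty)\,da$, where

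$$F_a(b)=\sum_{i\in I_j}c_{ik}\,\delta\,\psi_k\big((b-t_i+a^Ty_i)/\delta\big).$$

For $|a|\le1$, the function $F_a$ is supported in $[-4,4]$. So these terms equal

$$\iint\sigma(t-a^Ty-b)\,\mu_{jk}(a,b)\,db\,da,\qquad\mu_{jk}(a,b)=\chi_k(a)F_a''(b).$$

Expanding the square gives

$$\iint\mu_{jk}^2=\delta^{-1}\sum_{i,l\in I_j}c_{ik}c_{lk}\,G\big((x_i-x_l)/\delta\big),$$

where $G$ has the form (13) with $\chi=\chi_k^2$ and $\psi(z)=\int\psi_k''(b)\psi_k''(b+z)\,db$. By Step 1, $|G(x)|\le C(1+|x|)^{-D}$. The points indexed by $I_j$ are $\delta$-separated, so this symmetric matrix has bounded absolute row sums. Hence

$$\iint\mu_{jk}^2\le C\delta^{-1}\sum_{i\in I_j}c_{ik}^2\le C\rho^{-1}2^{3j/2}|I_j|.$$

By the Cauchy–Schwarz inequality, $\mu=\sum_{j,k}\mu_{jk}$ satisfies $\|\mu\|_{L^1}\le C\rho^{-1/2}\sum_j2^{3j/4}|I_j|^{1/2}$. Also $\iint(1,a,b)\,\mu=0$, because $\int F_a''=\int bF_a''=0$.

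**Step 4: finitely many units.** Discard the null set of $(a,b)$ whose hyperplane contains some $x_i$. To each remaining $(a,b)$, attach the vector that lists $(1,a,b)$ together with the value and gradient of $\sigma(t-a^Ty-b)$ at each $x_i$, $i\in I^*$. The mean of a bounded random vector lies in the convex hull of its range. Apply this fact and Carathéodory's theorem to the vectors multiplied by $\operatorname{sign}\mu$, under the law proportional to $|\mu|$.

We obtain a network $h_1=\sum_m\alpha_m\sigma(t-a_m^Ty-b_m)$ with at most $(d+1)(|I^*|+1)+1$ units and $\operatorname{wt}(h_1)\le C\|\mu\|_{L^1}$. It has the same values and gradients as $H$ on $I^*$, and $\sum_m\alpha_m(1,a_m,b_m)=0$. Near a point $x_i$ with $|t_i|>5$, its units are either all active or all inactive. In both cases $h_1$ vanishes there.

**Step 5: remaining points.** For $l\in I^*\setminus I$, (15) gives $|\nabla h_1(x_l)|\le C\rho^du_l$. Choose an orthonormal basis $e_1,\dots,e_d$ with no member orthogonal to a difference of two of the points. Let

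$$\zeta(z)=-\sigma(z+2\eta)+2\sigma(z+\eta)-2\sigma(z-\eta)+\sigma(z-2\eta).$$

This equals $z$ for $|z|\le\eta$ and vanishes for $|z|\ge2\eta$. For each $l\in I^*\setminus I$, subtract $\sum_k(e_k^T\nabla h_1(x_l))\,\zeta(e_k^T(x-x_l))$ from $h_1$. If $\eta$ is small, this cancels the gradient at $x_l$. It changes no value and no other gradient at the given points. It uses $4d$ units and weight at most $C\rho^du_l$. The resulting network has all the stated properties. ∎

Call a network *flat on the sample* if none of its units has a kink at any $X_i$ and its gradient vanishes at every $X_i$.

**Proposition 1.** *(a) If $\kappa_n\to\infty$, there are networks $g_n$, flat on the sample, with $o_P(r_n)$ units, $\operatorname{wt}(g_n)=o_P(V_n)$ and $\|g_n-f_0\|_n=o_P(1)$.*

*(b) If $\liminf\omega_n>0$, there is $c>0$ such that, for large $n$, the following holds with probability at least $c$. Some $h_n\in\mathcal N(r_n/4,V_n/4)$ is flat on the sample and satisfies $\|\epsilon-h_n\|_n^2\le\|\epsilon\|_n^2-c$.*

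*Proof.* Fix a unit vector $e$, an offset $|b|\le\sqrt d$ and a number $m\in[1,n]$. Define an affine map $A(x)=(t,y)$ as follows: $t=(n/m)(e^Tx-b)$, and $y$ is the projection of $x/\sqrt d$ on $e^\perp$. Composition with $A$ multiplies total weight by at most $Cn/m$.

We apply Lemma 3 to $x_i=A(X_i)$ with $\rho=m^{-1/d}$. These points have density at most $Cm/n$. Hence $i\in I^*$ with probability at most $Cm/n$. Given $X_i$, the probability that $\rho_i=2^{-j}\rho$ is at most $C2^{-jd}$. It follows that

$$E|I_j|\le Cm2^{-jd},\qquad E|I^*|\le E\sum_{i\in I^*}u_i^2\le Cm.$$

Since $d\ge2$, the series $\sum_j2^{3j/4-jd/2}$ converges. So, whatever the targets $z_i$ and $v_i$, the network $h\circ A$ has at most $Cm$ units in expectation, and

$$E\operatorname{wt}(h\circ A)\le Cn\,m^{-(d-1)/(2d)},\qquad E\|h\circ A\|_n^2\le C\rho^2m/n.\tag{16}$$

(a) Let $R(t,y)=\sigma(t)-\sigma(t-1)$, and take $z_i=0$ and $v_i=-\nabla R(x_i)$. Then $g=(R+h)\circ A$ is almost surely flat on the sample, and

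$$E\big\|g-\mathbb 1\{e^Tx>b\}\big\|_n^2\le Cm/n.$$

Choose $m=\max\{1,(r_n\wedge n)/\kappa_n\}$. Then $m=o(r_n\wedge n)$ and

$$n\,m^{-(d-1)/(2d)}\le V_n\,\kappa_n^{-(d+1)/(2d)}=o(V_n).$$

The weight of $R\circ A$ is at most $Cn/m$, which is also $o(V_n)$. This proves (a) for indicators of half-spaces, and hence for their finite linear combinations. These are dense in $L^2(P)$, so a diagonal argument gives the general case.

(b) Let $e$ be the first coordinate vector, $b=1/2$ and $m=\theta n$, where $\theta\le1/2$ will be chosen below. Let $S=\{i\in I_0:|t_i|\le1\}$. Take all $v_i=0$, and take $z_i=\operatorname{sign}(\epsilon_i)$ on $S$ and $z_i=0$ elsewhere. Then $\tilde h=\rho^{-1}h\circ A$ is flat on the sample, and

$$\mathbb P_n(\epsilon\tilde h)=\frac1n\sum_{i\in S}|\epsilon_i|+\frac1n\sum_{i\notin S}\epsilon_i\tilde h(X_i).$$

The set $S$ depends only on the design. The values $\tilde h(X_i)$ depend only on the design and on $(\epsilon_i)_{i\in S}$. By (16), the second term therefore has second moment $O(1/n)$.

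Each index belongs to $S$ with probability at least $c\theta(1-C/n)^{n-1}$. So, for large $n$, the first term has mean at least $c\theta$ and second moment at most $C\theta^2$. Apply the Paley–Zygmund inequality to it, and Markov's inequality to the other quantities. With probability bounded away from zero, $\tilde h$ has at most $C\theta n$ units and

$$\mathbb P_n(\epsilon\tilde h)\ge c\theta,\qquad\|\tilde h\|_n^2\le C\theta,\qquad\operatorname{wt}(\tilde h)\le C\theta^{-1}n^{(d+3)/(2d)}.$$

The constants do not depend on $\theta$. Choose $\theta$ so that $C\theta n\le r_n/4$. A small constant multiple of $\tilde h$ is then the required network. ∎

We can now prove the main result.

**Theorem 3 (Phase Diagram).** *Let $\mathcal F_n$ be the sieve (8), with $r_n\to\infty$ and $V_n\to\infty$, and let $p\in[1,\infty)$.*

*(i) If $\kappa_n\ell_n\to0$ and $\lambda_n\to\lambda\in(0,\infty)$, then $\|\hat f_n-f_\lambda\|_n\xrightarrow{P}0$ and $J_n^{(k)}(\hat f_n)\xrightarrow{P}J^{(k)}(f_\lambda)$ for every $k$.*

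*(ii) If $\kappa_n\to\infty$ and $\omega_n\ell_n\to0$, then for every sequence $\lambda_n$ the estimator is consistent and $\lambda_nJ_n(\hat f_n)\xrightarrow{P}0$.*

*(iii) If $\liminf\omega_n>0$, the estimator is inconsistent for every $f_0$ and every sequence $\lambda_n$.*

*(iv) For consistency at every $f_0\in L^2(P)$, it is sufficient that $\omega_n\ell_n\to0$ and $\lambda_n\wedge\kappa_n^{-1}\to0$. It is necessary that $\omega_n\to0$ and $\lambda_n\wedge(\kappa_n\ell_n)^{-1}\to0$.*

*In particular, if $\liminf r_n/n>0$, the estimator is consistent for every $f_0$ if and only if*

$$r_nM_n=o\big(n^{(d+3)/(2d)}\big)\quad\text{and}\quad\min\Big\{\lambda_n,\ \frac{n^{(d+1)/(2d)}}{r_nM_n}\Big\}\to0.$$

*Proof.* Part (i) follows from Lemma 2 and Theorem 2(b). In part (ii), Lemma 2 gives (U), while Proposition 1(a) and (9) give (M). Theorem 2(a) then applies.

In part (iii) we have $\kappa_n\to\infty$, so both parts of Proposition 1 apply. On an event of probability bounded away from zero, $g_n+h_n$ belongs to $\mathcal F_n$ and has zero penalty. On this event, $\mathbb Q_n(\hat f_n)^{1/2}\le\|\epsilon-h_n\|_n+o_P(1)$. Hence

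$$\|\hat f_n-f_0\|_n\ge\|\epsilon\|_n-\|\epsilon-h_n\|_n-o_P(1)\ge c-o_P(1).$$

For sufficiency in (iv), every subsequence has a further subsequence along which $\lambda_n\to0$ or $\kappa_n\to\infty$. Theorem 2(a) applies in both cases. The necessity of $\omega_n\to0$ follows from (iii). If the other necessary condition fails, then along a subsequence $\lambda_n$ is bounded away from zero and $\kappa_n\ell_n$ is bounded. Lemma 2 and Theorem 2(c) then give inconsistency. ∎

In practice, weights are usually controlled by weight decay. The same three phases appear.

**Corollary 1.** *Fix $\lambda>0$ and let $\tau_n\to0$, with $\tau_n>0$. Let $\hat f_n$ minimize, up to $\eta_n$ and over shallow networks of all widths,*

$$\mathbb Q_n(f)+\lambda J_n(f)+\tau_n\sum_j\big(\alpha_j^2+|\gamma_j|^2+\gamma_{0,j}^2\big).$$

*The conclusion of Theorem 3(i) holds if $\tau_n\gg n^{-(d+1)/(2d)}$. That of (ii) holds if $n^{-(d+3)/(2d)}\ll\tau_n\ll n^{-(d+1)/(2d)}$. That of (iii) holds if $\tau_n\ll n^{-(d+3)/(2d)}$.*

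*Proof.* The sum of squares is at least $c\operatorname{wt}(f)$, and it is at most $2\operatorname{wt}(f)$ after each unit is rescaled. Comparison with $0$ shows that $\hat f_n\in\mathcal N(\infty,C/\tau_n)$ with probability tending to one. By Lemma 2, this class satisfies (U) in the first two cases, and $\Delta_n\to0$ in the first.

As competitors, use fixed networks in the first case. In the second, use Proposition 1 with $r_n=n$ and $V_n=1/\tau_n$. In the third, use it with $r_n=n$ and $V_n=n^{(d+3)/(2d)}$. Each competitor has weight decay term $o_P(1)$. So (4) holds in the first two cases, and the proof of (iii) applies in the third. ∎

### 3.2 Deep ReLU networks

Fix $L\ge1$. Let $\mathcal F_n$ now consist of the ReLU networks with at most $L$ hidden layers, at most $W_n$ nonzero parameters, and $\max_k|\partial_kf|\le\Lambda_n$ on $\mathcal X$. The individual weights are unrestricted. Up to logarithms, masking begins when size times Lipschitz constant reaches the sample size.

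**Theorem 4.** *Suppose that $W_n,\Lambda_n\to\infty$ and $W_n\log W_n=o(n)$. If $W_n\Lambda_n\log^3n=o(n)$ and $\lambda_n\to\lambda\in(0,\infty)$, the conclusion of Theorem 3(i) holds. If $W_n\Lambda_n/n\to\infty$, the conclusion of Theorem 3(ii) holds.*

*Proof.* Condition (D) is clear. By the chain rule, $\partial_kf$ is computed by a network of bounded depth with $O(W_n)$ parameters. Its activations are ReLUs, thresholds, identities and squares, since $4ab=(a+b)^2-(a-b)^2$.

There are $W_n^{O(W_n)}$ possible wirings. By Sauer's lemma, a union of $K$ classes of pseudo-dimension at most $v$ has pseudo-dimension $O(v+\log K)$. Thus (7) holds for $\mathcal F_n$ and for each $\partial_k\mathcal F_n$, and (U) follows. Since $\operatorname{fat}_s(\partial_k\mathcal F_n)=0$ for $s>2\Lambda_n$, we also have $\Delta_n\le CW_n\Lambda_n\log^3n/n$. Theorem 2(b) gives the first claim.

For the second claim, put $\delta_n=\min\{\Lambda_n^{-1/2},(W_n/(n\Lambda_n))^{1/2}\}$. Replace $\mathbb 1\{e^Tx>b\}$ by a piecewise linear function of $e^Tx$ that increases from $0$ to $1$ on $[b,b+\delta_n]$. Give it a short plateau at each observation in this interval, keeping its slope at most $2/\delta_n=o(\Lambda_n)$. This network is flat on the sample. It has $O_P(1+n\delta_n)=o_P(W_n)$ parameters, and its squared empirical error is $O_P(\delta_n)$. Taking linear combinations as in Proposition 1(a) proves (M), and Theorem 2(a) applies. ∎

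## 4 Feature Selection

We return to $p=1$, which was chosen in [21] to encourage sparsity. Fix $\lambda_n=\lambda>0$, and regard $J_n^{(k)}(\hat f_n)$ as the importance score of feature $k$. In the masked phase every score tends to zero, including those of the relevant features, even though $\hat f_n$ is consistent.

In the active phase the scores converge to $J^{(k)}(f_\lambda)$. As $\lambda\to0$ we have $f_\lambda\to f_0$ in $L^2(P)$. By lower semicontinuity, every relevant feature has a positive limiting score when $\lambda$ is small. It remains to decide when the irrelevant features have limiting score zero.

Fix $1\le s<d$ and write $x=(u,z)$, where $u$ contains the first $s$ coordinates. Let $\mu_u$ be the conditional law of $z$ given $u$.

**Theorem 5.** *Let $p=1$ and $\pi\in C^1(\mathcal X)$, and use the sieve (8) with $\kappa_n\ell_n\to0$. The following are equivalent.*

*(a) For every $\lambda>0$ and every $f_0\in L^2(P)$ that depends only on $u$, we have $J_n^{(k)}(\hat f_n)\xrightarrow{P}0$ for all $k>s$.*

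*(b) For all $u,u'$, there is a coupling $(Z,Z')$ of $\mu_u$ and $\mu_{u'}$ with $\|Z-Z'\|_\infty\le\|u-u'\|_\infty$ almost surely.*

The proof uses the invariance principle for convex functionals [6] and the duality between gradient bounds and couplings due to Kuwada (2010) [14]. We prove the cases that we need.

*Proof.* By Theorem 3(i), statement (a) says that $f_\lambda$ depends only on $u$ whenever $f_0$ does. Let $\Pi f(u)=\int f(u,z)\,d\mu_u(z)$. We show that both statements are equivalent to

$$J(\Pi f)\le J(f)\quad\text{for all }f\in L^2(P).\tag{17}$$

Suppose that (17) holds and $f_0=\Pi f_0$. Since $\Pi$ is an orthogonal projection, $\Pi f_\lambda$ is also a minimizer. Uniqueness gives (a).

Conversely, assume (a), fix $f$, and take $f_0=\Pi f$. The optimality condition for $f_\lambda$ gives

$$\lambda J(f)\ge\lambda J(f_\lambda)+2\langle f_0-f_\lambda,f-f_\lambda\rangle=\lambda J(f_\lambda)+2\|f_0-f_\lambda\|^2.$$

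The equality holds because $f_0-f_\lambda$ depends only on $u$. Hence $J(f_\lambda)\le J(f)$, and letting $\lambda\to0$ gives (17).

Next assume (b). Let $f$ be smooth, $u$ an interior point, and $\|v\|_\infty\le1$. Coupling $\mu_u$ with $\mu_{u+tv}$ and letting $t\downarrow0$ gives

$$v^T\nabla\Pi f(u)\le\int\|\nabla f(u,z)\|_1\,d\mu_u(z).$$

Maximize over $v$ and integrate over $u$ to obtain (17) for smooth $f$. Approximation and lower semicontinuity extend it to all $f$.

Finally, assume (17). Take $v\in\{-1,1\}^s$, a smooth function $\eta(u)\ge0$ and a Lipschitz function $\varphi(z)$. Apply (17) to $f=Kv^Tu+\eta(u)\varphi(z)$. For large $K$, the $u$-derivatives of both $f$ and $\Pi f$ have the signs of $v$. After cancellation, (17) reads $P(\eta\,v^T\nabla\Pi\varphi)\le P(\eta\|\nabla\varphi\|_1)$. Since $\eta$ and $v$ are arbitrary, continuity gives

$$\|\nabla\Pi\varphi(u)\|_1\le\int\|\nabla\varphi\|_1\,d\mu_u\quad\text{for all }u.\tag{18}$$

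Write $u'=u+t_1v$ with $t_1\ge0$ and $\|v\|_\infty=1$, and let $E$ be a nonempty closed set. Put $\varphi_t(z)=\zeta(\operatorname{dist}_\infty(z,E)-t)$. Here $\zeta$ is smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Then $\partial_t\varphi_t\ge\|\nabla\varphi_t\|_1$ almost everywhere. By (18), the function $t\mapsto\int\varphi_t\,d\mu_{u+tv}$ is nondecreasing. Letting $\delta\to0$ gives

$$\mu_u(E)\le\mu_{u'}\{z:\operatorname{dist}_\infty(z,E)\le t_1\}.$$

By Strassen's theorem [24], this inequality for all closed $E$ is equivalent to the existence of a coupling within distance $t_1$. This proves (b). ∎

Condition (b) holds when the two groups of features are independent. With one irrelevant feature, it says that every conditional quantile of that feature is $1$-Lipschitz in $u$ for the norm $\|\cdot\|_\infty$. For comparison, consider a linear design in which $z$ equals $Bu$ plus independent noise. The same coupling condition then says that every row of $B$ has $\ell_1$-norm at most one. This is the non-strict irrepresentable condition for the Lasso of Zhao and Yu (2006) [27], imposed for all sign patterns.

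## 5 Conclusion

A sampled gradient penalty regularizes a shallow ReLU network only while the total weight stays below $n/\min(r,n)^{(d-1)/(2d)}$. For overparameterized networks, overfitting requires a further factor of $n^{1/d}$ in weight. The penalty therefore never makes an inconsistent sieve of this kind consistent. Below the threshold it acts like its population version, and the $\ell_1$ penalty discards irrelevant features for all targets and all $\lambda$ exactly under the coupling condition of Theorem 5.

The results concern approximate global minimizers in fixed dimension, and they do not say which networks gradient descent finds. For widths of smaller order than $n$, a factor of $\log^3n$ separates our necessary and sufficient conditions. We have not identified the limit of the estimator when $\kappa_n$ tends to a positive constant. Finally, Theorem 5 concerns limiting scores and does not assert exact zeros in finite samples.
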